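\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\qed{{\bf Q.E.D.}\vspace{.1in}}
\def\pf{\noindent{\bf Proof:} }
\def\Ot{\widetilde{O}}
\def\lt{\tilde{\lambda}}
\def\rh{\hat{\rho}}

\begin{document}
\title{Two-Dimensional Stochastic Worlds Have Learnable,\\
Near-Optimal MAXQ Hierarchies of Nearly Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The MAXQ method needs a hand-designed hierarchy, and its
reusable, context-free subtasks can be far from optimal. This paper
removes both limitations for Markov decision processes in which every
one-step transition can be repeated or undone at bounded expected cost.
An agent is placed in such a world, with $n$ states, no map and no reset
action. After $O(n\epsilon^{-2}\log n)$ steps it builds a hierarchy of
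logarithmic depth that is within a factor $1+\epsilon$ of the flat
optimum for all $n^2$ pairs of start and goal. If $O(r^2)$ states lie
within $r$ moves of any state, the hierarchy has nearly linear size,
whatever the arrangement of walls, bridges and noise. If the world is
also planar, the total computation is nearly linear. In dimension $D>2$
the size is about $n^{2-2/D}$, and under a standard conjecture on data
structures no representation of the value function with fast lookup can
improve this exponent. The same subtasks are $(1+\epsilon)$-optimal
inside any Taxi-like task, and the size of the remaining root problem
does not depend on $n$. The proofs rest on a bound on what a subtask can
gain from knowing its context.
\end{abstract}

\section{Introduction}

An agent that lives in one environment for a long time will be given many
tasks there. Hierarchical reinforcement learning aims to let it solve
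the common parts once. In the MAXQ method \cite{maxq}, each subtask has
a policy that ignores the context in which it is called, and the value
function is a sum of terms stored along the hierarchy. Dietterich
identified two costs of this design. A programmer must supply the
subtasks. And the learned policy is only recursively optimal, which can
be much worse than optimal.

Navigation among many goals is the basic test of whether these costs can
be avoided. A flat representation needs $n^2$ values. Kaelbling's HDG
method \cite{hdg}, which Dietterich recast as a MAXQ graph, saves space by
routing through landmarks. Moore, Baird and Kaelbling \cite{airports}
built multi-level landmark hierarchies automatically and observed large
savings at little loss. Neither method comes with a theorem that it is
both small and nearly optimal. This paper gives such a theorem. Three
issues must be settled to obtain it.

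The first is noise. A subtask that must end in a prescribed state spends
effort correcting random deviations, while an optimal policy accepts them
and may even exploit them. Earlier guarantees for subtasks with several
exits rely on caches of policies that cover the possible vectors of exit
values \cite{hauskrecht,parr,wen}, and these can be exponentially large in
the number of exits. We show that one policy per exit is enough when
slips are recoverable. With $k$ exits and duration $t$, the best
context-sensitive policy gains only $O(\sqrt{t\log k}+\log k)$ over the
best of these $k$ policies. One level of short subtasks therefore makes
the world effectively deterministic.

The second is size. Here we build on deterministic graph algorithms.
Our count of landmark pairs is the packing argument of Gao and Zhang
\cite{gz} for unit-disk graphs, where the exponent $2-2/D$ already
appears. Our fast planar construction adapts Thorup's distance oracle
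\cite{thorup}. Recursive splitting at midpoints is the idea of sub-goal
trees \cite{sgt}. These methods do not apply directly to expected costs,
which are not shortest-path distances in the transition graph.

The third is learning. General bounds for learning to reach many goals
are proportional to the number of states times the distance to the
farthest goal, and they keep a separate policy for each goal \cite{cai}.
In a maze the first quantity is between $n^{3/2}$ and $n^2$. Under our
assumption, $O(n\log n)$ steps on one trajectory suffice for any fixed
accuracy.

Other related work constructs abstractions for stochastic shortest paths,
with a loss bound that depends on the abstraction found \cite{isaza};
obtains $O(n\log n)$ storage for linearly solvable problems on a ring
\cite{saxe}; decomposes minimum action distances, which disregard
transition probabilities \cite{mad}; or bounds the samples needed once a
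hierarchy is given \cite{wen,hbpi}. To our knowledge, no earlier result
gives a $(1+\epsilon)$-optimal hierarchy of nearly linear size even for
slippery grid mazes with a known model.

Section 2 states the main theorem, and Section 3 bounds the value of
context. Sections 4 and 5 construct the lower and upper levels of the
hierarchy. Section 6 reuses the hierarchy in other tasks, and Section 7
discusses the limits of the result.

\section{Formal Definitions}

\subsection{Recoverable Markov Decision Problems}

The world has a set $S$ of $n\geq2$ states, $A$ actions, and transition
probabilities $P(s'|s,a)$. Each action has a fixed cost
$c(s,a)\in[1,\kappa]$, which is revealed when it is taken. We write
$P_af(s)=\sum_{s'}P(s'|s,a)f(s')$. Let $d(s,g)$ be the least expected
cost of reaching $g$ from $s$. It satisfies the triangle inequality, but
it need not be symmetric.

Two distinct states are {\it adjacent} if some action leads from one of
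them to the other with positive probability. The resulting undirected
graph is the {\it map}. We assume that the map is connected and that
every state has fewer than $b$ neighbors. Let $\rho$ denote distance in
the map.

\begin{definition}
The MDP is {\em $\kappa$-recoverable} if $d(u,v)\leq\kappa$ for every
ordered pair of adjacent states.
\end{definition}

Thus $\rho\leq d\leq\kappa\rho$. The parameter $\kappa$ is close to the
local diameter of Bourel, Maillard and Talebi \cite{ucrl3}.

\begin{definition}
The map has {\em dimension} $D\geq2$ if every ball of radius $r\geq1$
contains $O(r^D)$ states. It is {\em doubling} if every ball is covered
by $O(1)$ balls of half its radius.
\end{definition}

For example, take any connected grid maze with the moves of the Fickle
Taxi task or of Parr's maze \cite{maxq}: the intended direction with
probability 0.8, and each perpendicular direction with probability 0.1.
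The map is planar and has dimension 2. Aiming along a shortest path
reduces $\rho$ by at least 0.6 per step on average, so $\kappa=5/3$ will
do. Bridges, a bounded number of floors, and a bounded internal state
such as a heading all preserve dimension 2. Mazes are generally not
doubling. Open grids of any fixed dimension are.

Constants hidden by $O(\cdot)$ may depend on $\kappa$, $b$, $A$ and the
constants in Definition 2. The notation $\Ot(\cdot)$ also hides factors
polynomial in $1/\epsilon$ and $\log(n/\delta)$.

\subsection{Hierarchical Policies and the Main Theorem}

A subtask has a termination condition and a policy that selects a child
subtask or a primitive action. A child runs until it terminates or is
interrupted. The subtask is {\it context-free} if its choices depend only
on its own parameters and the current state. The {\it size} of a
hierarchy is the total number of entries in its tables.

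The learner is told $n$, $\kappa$ and $b$. It observes the names of the
states along a single trajectory.

\begin{theorem}\label{main}
For all $\epsilon,\delta\in(0,1)$ there is a learning algorithm with the
following properties in every $\kappa$-recoverable MDP, with probability
at least $1-\delta$.
\begin{enumerate}
\item[(a)] It stops after $O(n\epsilon^{-2}\log(n/\delta))$ steps.
\item[(b)] It returns a context-free hierarchy of depth $O(\log n)$ that
takes every state $s$ to every goal $g$ at expected cost at most
$(1+\epsilon)d(s,g)$. Choosing a primitive action takes $O(\log n)$ table
lookups. A sum of $O(\log n)$ entries gives $d(s,g)$ to within a factor
$1+\epsilon$.
\item[(c)] If the map has dimension $D$, the size is
\[O\left(n^{2-2/D}\epsilon^{-4}\log^3(n/\epsilon)\right)\]
and the expected computation time is $\Ot(n^{2-1/D})$. If the map is
planar and has dimension 2, or if it is doubling, then both are $\Ot(n)$.
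\end{enumerate}
\end{theorem}

The proof uses the following parameters:
\[
\eta=\frac{\epsilon}{30},\qquad
L=\frac{\kappa^2}{\eta^2}\ln\frac{8\kappa n}{\eta},\qquad
M=8L,\qquad K=20M,\qquad
\zeta=\frac{16\kappa}{K}\leq\frac{\eta^2}{10\ln 8n}.
\]

\section{Subtasks with a Single Goal State}

\subsection{A Motivating Example}

Consider an unbounded grid with unit costs. The actions {\sf North},
{\sf South} and {\sf West} are deterministic. {\sf East} advances one
column and moves up or down one row at random. After $t$ {\sf East} moves
the row has a spread of order $\sqrt t$. Hence every prescribed square
$t$ columns to the east costs $t+\Omega(\sqrt t)$ to reach, and the square
in the starting row costs $t+O(\sqrt t)$.

An agent that insists on a prescribed square in every column therefore
loses a constant factor on a long trip. With waypoints $t$ columns apart
it loses a fraction of order $1/\sqrt t$. So waypoints must be about
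$\epsilon^{-2}$ apart. We now show that this spacing, times a logarithm,
suffices in every recoverable MDP.

\subsection{The Value of Context}

In the next lemma, $X$ is the set of exits of a subtask. The function $W$
gives the cost of completing the overall task from each exit, so it
contains everything that the context could tell the subtask.

\begin{lemma}\label{context}
Let $X$ be a set of $k$ states and let $W:X\to\mathbb{R}$. Run any policy
from $s$ until a stopping time $\tau$ with $s_\tau\in X$, and suppose that
its cost $c_\tau$ up to that time has finite expectation. Then some
$x\in X$ satisfies
\[
(1-\eta)\,d(s,x)+W(x)\;\leq\;
E[c_\tau+W(s_\tau)]+\frac{\kappa^2\ln k}{2\eta}.
\]
This holds for every $\eta\in(0,1)$.
\end{lemma}
\pf Fix $0<\theta\leq2\eta/\kappa^2$ and put
$e_x(u)=\exp(-\theta(1-\eta)d(u,x))$. When action $a$ leads from $u$ to
$u'$, the value $d(u',x)$ lies within $\kappa$ of $d(u,x)$, and its mean
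is at least $d(u,x)-c(u,a)$. Hoeffding's lemma gives
\begin{equation}\label{hoef}
P_ae_x(u)\leq e_x(u)\exp\left(\theta(1-\eta)c(u,a)+\theta^2\kappa^2/2\right)
\leq e^{\theta c(u,a)}e_x(u),
\end{equation}
where the last step uses $c\geq1$. Now take $\theta=2\eta/\kappa^2$ and
define
\[\Phi(u)=-\frac1\theta\ln\sum_{x\in X}e_x(u)e^{-\theta W(x)}.\]
By Jensen's inequality and (\ref{hoef}), $\Phi(u)\leq c(u,a)+P_a\Phi(u)$
for all $u$ and $a$. Optional stopping gives
$\Phi(s)\leq E[c_\tau+\Phi(s_\tau)]$. Finally, $\Phi\leq W$ on $X$, and
$\Phi(s)\geq\min_x[(1-\eta)d(s,x)+W(x)]-\theta^{-1}\ln k$. \qed

The argument plays concentration against the number of possible
endpoints, as in the usual applications of the Varopoulos--Carne bound for
random walks.

\begin{lemma}\label{way}
For all $s$ and $g$ there are states $s=x_0,\ldots,x_r=g$ with
$d(x_i,x_{i+1})\leq3L$ for every $i$ and
$\sum_i d(x_i,x_{i+1})\leq(1+2\eta)d(s,g)$.
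\end{lemma}
\pf If $d(s,g)\leq L$, one hop suffices. Otherwise write
$\Delta(x)=d(s,g)-d(x,g)$, and follow an optimal policy for $g$ until
$\Delta\geq L$. It stops in $X=\{x:L\leq\Delta(x)\leq L+\kappa\}$. With
$W=d(\cdot,g)$ we have $E[c_\tau+W(s_\tau)]=d(s,g)$. Lemma~\ref{context}
gives $x\in X$ with
\[(1-\eta)d(s,x)\leq\Delta(x)+\eta L/2\leq(1+\eta/2)\Delta(x).\]
Hence $d(s,x)\leq(1+2\eta)\Delta(x)\leq3L$. Repeat from $x$. The values
of $\Delta$ telescope. \qed

\section{Learning the Lowest Level of the Hierarchy}

\subsection{Exploration}

Choose an integer $h\geq\kappa$, depending only on $\kappa$, such that
\[\exp\left(-\frac{(h-\kappa)^2}{2h\kappa^2}\right)\leq\frac1{8(h+1)}.\]
Put $\xi=\min\{\eta/\kappa,\,1/(8h(h+1))\}$ and
$N=\lceil2(b+\ln(2nA/\delta))/\xi^2\rceil$. Following Kearns and Singh
\cite{e3}, call a state {\it known} once each action has been tried there
$N$ times. The estimate $\hat P$ is formed from those first $N$ trials.
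The algorithm in Table~\ref{explore} retraces its own path to find the
states that are still unknown, so it never plans more than $h$ steps
ahead.

\begin{table}[ht]
\caption{The exploration algorithm.}\label{explore}
\vspace{.05in}\hrule
{\footnotesize
\begin{tabbing}
xxx\=xxxx\=xxxx\=\kill
1\>push the initial state onto an empty stack\\
2\>{\bf loop}, with $u$ the state on top of the stack\\
3\>\>{\bf if} $u$ is unknown, take its least-tried action and push the result\\
4\>\>{\bf else if} $u$ is the only entry, {\bf halt}\\
5\>\>{\bf else} let $v$ be the entry beneath $u$, and make an {\it attempt}:\\
6\>\>\>compute the $h$-step policy most likely, under $\hat P$, to reach $v$ or an unknown state\\
7\>\>\>follow it until it reaches such a state or $h$ steps have passed\\
8\>\>\>{\bf if} the agent is at $v$, pop $u$; {\bf else} push all the states entered, in order
\end{tabbing}}
\hrule
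\end{table}

Let $\rh$ be distance in the {\it observed map}, whose edges are the
transitions in the support of $\hat P$.

\begin{lemma}\label{learn}
With probability at least $1-\delta$, exploration halts after $O(nN)$
steps, every state is known, and
$\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\leq\xi$ for all $s,a$. In that case
$\rho\leq\rh\leq d/(1-\eta)$.
\end{lemma}
\pf An action has at most $b$ outcomes. By Hoeffding's inequality and a
union bound over sets of outcomes, its estimate has error above $\xi$ with
probability at most $2^be^{-N\xi^2/2}\leq\delta/(2nA)$. So with
probability at least $1-\delta/2$ no inaccurate estimate is ever formed.
We analyze the process up to the first inaccurate estimate.

The top of the stack is the current state, and consecutive entries are
equal or adjacent. Every visited state that is still unknown is on the
stack. Say that an attempt {\it times out} if it ends at a known state
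other than $v$.

Under an optimal policy for $v$, the cost so far plus $d(s_t,v)$ is a
martingale. It starts at most at $\kappa$, and each increment lies in an
interval of length $2\kappa$. If $v$ has not been reached after $h$
steps, its value is at least $h$. By Azuma's inequality this has
probability at most $1/(8(h+1))$. For any $h$-step policy that stops at
unknown states, the timeout probabilities under $P$ and $\hat P$ differ by
at most $h\xi/2$. Hence each attempt times out with conditional
probability at most $1/(8(h+1))+h\xi\leq1/(4(h+1))$.

Line 3 is executed at most $B=nAN$ times. At most $B$ attempts end at an
unknown state, because each is followed by line 3. Suppose there have been
$t$ attempts, of which $z$ timed out. The number of pops is at most
$B+h(B+z)$, so $t\leq(h+2)B+(h+1)z$. Reaching $t_0=2(h+2)B$ attempts
therefore requires $z\geq t_0/(2(h+1))$. By the Chernoff bound this has
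probability at most $e^{-B/6}\leq\delta/2$. Otherwise the algorithm halts
within $B+ht_0=O(nN)$ steps, with every visited state known.

Now let $s$ be visited and let $v\neq s$ be any state. For the action that
is optimal for $v$,
\begin{equation}\label{drift}
\hat P_a\,d(\cdot,v)(s)\leq d(s,v)-c(s,a)+\kappa\xi
\leq d(s,v)-(1-\eta)c(s,a).
\end{equation}
So some observed successor is closer to $v$ by at least $1-\eta$.
Repeating this shows that $v$ was visited and that
$\rh(s,v)\leq d(s,v)/(1-\eta)$. \qed

Each attempt plans over $O(1)$ states, so the computation is also
$\Ot(n)$. This proves Theorem~\ref{main}(a). From now on we assume the
conclusion of Lemma~\ref{learn}.

\subsection{Local Subtasks}

For each state $v$, consider the problem of reaching $v$ under $\hat P$
when the agent may give up at price $M$. Keep $f(v)=0$, start with $f=M$
elsewhere, and perform $O(M\log(M/\eta))$ sweeps of
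\[f(s):=\min\left\{M,\;\min_a[c(s,a)+\hat P_af(s)]\right\}.\]
Call the result $f_v$. The subtask {\sf Local}$(v)$ acts greedily with
respect to $f_v$. It {\it succeeds} at $v$ and {\it fails} at any state
where $f_v=M$.

Define a weighted directed graph $\Gamma$ on $S$. It has an edge $(u,v)$
whenever $u\neq v$ and $f_v(u)\leq M/2$, with weight
$w(u,v)=f_v(u)/(1-2\eta)$. Let $\lambda$ be shortest-path distance in
$\Gamma$.

\begin{lemma}\label{local}
The table of {\sf Local}$(v)$, and the computation of it, are confined to
the ball of $\rh$-radius $M+1$ around $v$. For every edge $(u,v)$ of
$\Gamma$:
\begin{itemize}
\item $\rh(u,v)\leq w(u,v)\leq M$;
\item {\sf Local}$(v)$, started at $u$ in the true MDP, has expected cost
at most $w(u,v)$;
\item it fails with probability at most $\phi=\eta/(8\kappa n)$.
\end{itemize}
Adjacent states are joined in both directions by edges of weight at most
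$2\kappa$. Moreover,
\begin{equation}\label{lam}
\rh\leq\lambda\leq2\kappa\rh\qquad\mbox{and}\qquad\lambda\leq e^{8\eta}d.
\end{equation}
\end{lemma}
\pf Let $\hat d$ be the analogue of $d$ for $\hat P$. By (\ref{drift}),
$\hat d\leq d/(1-\eta)$. Let $F$ be the exact value of the problem with
giving up. Then $F\leq\hat d(\cdot,v)$ and $F(u)\leq\hat d(u,u')+F(u')$.
Its optimal policy stops within $M$ steps on average from every state. It
is therefore still running after $i\lceil2M\rceil$ steps with probability
at most $2^{-i}$. The stated number of sweeps gives $F\leq f_v\leq F+\eta$.
In particular, $f_v$ differs by at most $\kappa/(1-\eta)+\eta\leq2\kappa$
between adjacent states.

The iterates decrease. So for each iterate $f$ and each $s\neq v$ with
$f(s)<M$, the greedy action satisfies $c(s,a)+\hat P_af(s)\leq f(s)$. Some
observed successor then has value at most $f(s)-1$. Hence
$\rh(s,v)\leq f(s)<M$, which gives the confinement and the first item.

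Replacing $\hat P$ by $P$ changes the expectation of $f_v$ by at most
$2\kappa\xi\leq2\eta$. Thus the greedy action satisfies
\[P_af_v(s)\leq f_v(s)-(1-2\eta)c(s,a),\]
which gives the second item. The increments of $f_v(s_t)$ have mean at
most $-1/2$ and lie in an interval of length $4\kappa$. By Hoeffding's
lemma, $\exp(f_v(s_t)/(4\kappa^2))$ is a supermartingale. So $f_v$ climbs
from at most $M/2$ to $M$ with probability at most
$e^{-M/(8\kappa^2)}\leq\phi$.

Finally, suppose $1\leq d(u,v)\leq3L$. Then
$f_v(u)\leq d(u,v)/(1-\eta)+\eta\leq M/2$, so $(u,v)$ is an edge, and
$w(u,v)\leq(1+6\eta)d(u,v)$. Applying this to adjacent states and to the
hops of Lemma~\ref{way} gives the remaining claims. \qed

Above this level, the agent can treat the world as the deterministic graph
$\Gamma$. If the map has any fixed dimension, or is doubling, then
$\Gamma$ has degree $\Ot(1)$ and is built in time $\Ot(n)$.

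\section{The Landmark Hierarchy}

\subsection{Definitions}

Let $Z_0=S$. For $j\geq1$, let $Z_j$ be a maximal subset of $Z_{j-1}$
whose members are at $\rh$-distance at least $2^j$ from one another.
These are the {\it landmarks} of level $j$. Only one remains at level
$\lceil\log_2n\rceil$. Give each member of $Z_{j-1}$ a parent in $Z_j$
within distance $2^j$. Following parents from $a_0(s)=s$ defines ancestors
$a_j(s)\in Z_j$, with $\rh(s,a_j(s))\leq2^{j+1}$.

To allow a fast construction, we work with approximate shortest paths.
For each pair $(p,q)$ fix a walk from $p$ to $q$ in $\Gamma$ whose length
$\lt(p,q)$ satisfies
\begin{equation}\label{approx}
\lambda\leq\lt\leq(1+\zeta)\lambda,\qquad
\lt(p,q)=\lambda(p,q)\mbox{ whenever }\lambda(p,q)\leq K.
\end{equation}
A {\it midpoint} of the walk is a vertex that splits it into two parts of
length at most $\lt/2+M$. One exists because no edge is longer than $M$.

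\begin{definition}
The {\em rank} of $(p,q)$ is the least $j\geq0$ with $\lt(p,q)\leq K2^j$.
The pair is {\em stored} if $p$ and $q$ both lie in $Z_j$ for this $j$.
\end{definition}

The sets $Z_j$ are nested. So a pair is stored as soon as $p,q\in Z_j$
and $\lt(p,q)\leq K2^j$ for some $j$. There are three kinds of subtask
above {\sf Local}.

\begin{itemize}
\item {\sf Goto}$(q)$ terminates at $q$ and has one entry for each stored
pair $(p,q)$. If the rank is 0, it calls {\sf Local}$(v)$, where $v$ is
the next vertex on a shortest path in $\Gamma$. If the rank is $j\geq1$,
it calls {\sf Goto}$(m)$ for the {\it subgoal} $m=a_j(x)$, where $x$ is a
midpoint. When the child returns, it consults its table again.

\item {\sf Trip}$(s,g)$ finds the least $j$ for which $(a_j(s),a_j(g))$ is
stored. It then uses {\sf Goto} to follow the {\it itinerary}
\[s=a_0(s),\,a_1(s),\ldots,a_j(s),\;a_j(g),\ldots,a_1(g),\,a_0(g)=g.\]
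It always continues from the last occurrence of the current state in this
list, so it needs no internal memory.

\item {\sf Navigate}$(g)$ terminates at $g$. In any other state $s$ it
calls {\sf Trip}$(s,g)$. If a {\sf Local} subtask fails, the trip is
interrupted and control returns to {\sf Navigate}.
\end{itemize}

With each stored pair we keep a value. It is $V(p,q)=\lambda(p,q)$ at rank
0, and otherwise
\[V(p,q)=V(p,m)+V(m,q).\]
This is the MAXQ decomposition of a value into the value of a child and a
completion term. The completion term does not depend on $p$, which is the
funnel abstraction of \cite{maxq}. The abstraction is inexact only because
{\sf Local} can fail, and we account for that below. Let $\hat V(s,g)$ be
the sum of $V$ over consecutive pairs of the itinerary. Its ascent,
crossing and descent correspond to the three terms of the HDG method.

\subsection{Near-Optimality}

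\begin{lemma}\label{split}
If $(p,q)$ is stored and has positive rank, then $(p,m)$ and $(m,q)$ are
stored. Calls to {\sf Goto} nest to depth $O(\log n)$. Every stored pair
has $V(p,q)\leq e^\eta\lambda(p,q)$.
\end{lemma}
\pf Let the rank be $j\geq1$, and write $\ell=\lt(p,q)>K2^{j-1}$. By
(\ref{lam}), both $\lambda(x,m)$ and $\lambda(m,x)$ are at most
$4\kappa2^j\leq\zeta\ell/2$. Since $M=K/20\leq\ell/20$,
\[
\lt(p,m),\;\lt(m,q)\;\leq\;
(1+\zeta)\left(\frac12+\frac1{20}+\frac\zeta2\right)\ell\;\leq\;\frac23\,\ell .
\]
All three states lie in $Z_j$, so both pairs are stored. Also
\[\lambda(p,m)+\lambda(m,q)\leq(1+\zeta)\ell\leq(1+\zeta)^2\lambda(p,q).\]
Because $\ell\leq4\kappa n\leq Kn$, rank 0 is reached after at most
$3\ln n+1$ splits. Once a pair has rank 0, moving along a shortest path
keeps it at rank 0, by (\ref{approx}). Induction gives
$V\leq(1+\zeta)^{6\ln n+2}\lambda\leq e^\eta\lambda$. \qed

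If we add the nesting depth as a parameter of {\sf Goto}, the task graph
becomes acyclic, as MAXQ requires. All depths share one table.

\begin{lemma}\label{trip}
Consecutive states of an itinerary form stored pairs, and
$\hat V(s,g)\leq e^{2\eta}\lambda(s,g)$.
\end{lemma}
\pf The ancestors $a_{i-1}(s)$ and $a_i(s)$ both lie in $Z_{i-1}$. Their
$\lambda$-distance in either direction is at most $2\kappa2^i$, and
$4\kappa2^i\leq K2^{i-1}$. So they form stored pairs, and the same holds
for $g$.

If $j=0$, Lemma~\ref{split} gives the bound. Suppose $j\geq1$. The ascent
and the descent each have $\lambda$-length at most $4\kappa2^j$. By the
triangle inequality, the whole itinerary has $\lambda$-length at most
$\lambda(s,g)+16\kappa2^j$. The pair of ancestors at level $j-1$ is not
stored, so its $\lt$-distance exceeds $K2^{j-1}$. Hence
\[\lambda(s,g)\geq K2^{j-2}-4\kappa2^j\geq K2^j/8.\]
The itinerary therefore has $\lambda$-length at most
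$(1+8\zeta)\lambda(s,g)\leq e^\eta\lambda(s,g)$. Now apply
Lemma~\ref{split} to each pair. \qed

\noindent{\bf Proof of Theorem~\ref{main}(b):} Until a failure occurs, a
trip follows a fixed walk in $\Gamma$ of weight at most $\hat V(s,g)$.
Every edge has weight at least 1. By Lemma~\ref{local}, the trip has
expected cost at most $\hat V(s,g)$, and it is interrupted with
probability at most $\phi\hat V(s,g)$.

All values of $\hat V$ are at most $4\kappa n$, so this probability is at
most $1/2$. Thus {\sf Navigate} costs at most $8\kappa n$ in expectation
from any state. From $s$, its expected cost is at most
\begin{equation}\label{cost}
\hat V(s,g)\,(1+8\kappa n\phi)=(1+\eta)\hat V(s,g)\leq e^{11\eta}d(s,g),
\end{equation}
by Lemma~\ref{trip} and (\ref{lam}). We have $e^{11\eta}\leq1+\epsilon$.
No policy costs less than $d(s,g)$, so (\ref{cost}) also shows that
$\hat V$ is within a factor $1+\epsilon$ of $d$. The itinerary and the
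call stack both have length $O(\log n)$, which bounds the number of
lookups. \qed

\subsection{Size and Construction Time}

The planar case needs a fast source of the walks in (\ref{approx}). We use
the following result of Lipton and Tarjan \cite{lt}. In a connected planar
graph, one can find in linear time two shortest paths whose removal leaves
no component with more than two thirds of the vertices. The graph
$\Gamma$ is not planar, but its edges are short enough for Thorup's portal
method to work.

\begin{lemma}\label{planar}
Suppose the map is planar and has some fixed dimension. In time $\Ot(n)$
we can build a structure that returns, in time $\Ot(1)$, the length and a
midpoint of a walk satisfying (\ref{approx}) for any given pair.
\end{lemma}
\pf Handle all pairs with $\lambda\leq K_1=8\kappa M/\zeta$ exactly, by a
truncated Dijkstra search from each state. Note that $K\leq K_1=\Ot(1)$.

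Apply the separator theorem recursively to the observed map. This gives
connected {\it pieces}, with each state in $O(\log n)$ of them. Assign to
each edge of $\Gamma$ a {\it trace}, which is a shortest path between its
ends in the observed map. For a piece $R$, let $\Gamma_R$ consist of the
edges whose traces lie in $R$. Distances in $\Gamma_R$ are at least the
distances in $R$.

For each piece $R$, each of its separator paths $Q$, and each power of two
$\alpha\leq4\kappa n$, place {\it portals} along $Q$ at spacing
$\lceil\zeta\alpha/(16\kappa)\rceil$, starting from one end. From each
portal, grow forward and backward shortest-path trees in $\Gamma_R$ to
radius $2\alpha$. Two portals whose trees share a state are within
$4\alpha$ in $R$. Since $Q$ is a shortest path in $R$, a state lies in
$O(\kappa/\zeta)$ trees for each choice of $R$, $Q$ and $\alpha$. It lies
in $\Ot(1)$ trees altogether, so the total time is $\Ot(n)$.

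For a pair $(p,q)$ that was not handled exactly, return the shortest walk
that goes from $p$ to a portal in its backward tree and on to $q$ in its
forward tree. A midpoint is found by binary search, using pointers to
ancestors at power-of-two heights.

To check the length, take a shortest path from $p$ to $q$ in $\Gamma$, of
length $\lambda>K_1$, and choose $\alpha\in[\lambda,2\lambda)$. Let $R$ be
the smallest piece containing all of its traces. The union of the traces
is connected, so it meets a separator path of $R$. Hence some vertex of
the path is within $M+\zeta\alpha/(16\kappa)$ steps of a portal in $R$. A
detour to the portal and back adds weight at most
$4\kappa M+\zeta\alpha/4\leq\zeta\lambda$. Both halves of the resulting
walk have length at most $2\alpha$, so $p$ and $q$ lie in the portal's
trees. \qed

\noindent{\bf Proof of Theorem~\ref{main}(c):} To build $Z_j$, repeatedly
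choose a uniformly random member of $Z_{j-1}$ that is still at distance at
least $2^j$ from those chosen. After each choice, update distances to the
chosen set by a breadth-first search that expands only the states whose
distance improves. Each improvement at a state halves, in expectation, the
number of candidates that could improve it again. So the expected time is
$\Ot(n)$.

Suppose $j\geq1$ and $|Z_j|\geq2$. The open balls of radius $2^{j-1}$
around the landmarks are disjoint. By connectivity, each holds at least
$2^{j-1}$ states. Writing $r=2^j$, we conclude for every
$0\leq j\leq\lceil\log_2n\rceil$ that $|Z_j|=O(n/r)$, and that
$O(K^Dr^{D-1})$ members of $Z_j$ lie within $\rh$-distance $8Kr$ of any
state. So the number of pairs in $Z_j$ at distance at most $8Kr$ is of
order
\begin{equation}\label{count}
\min\left\{nK^Dr^{D-2},\;\frac{n^2}{r^2}\right\}
\leq\left(nK^Dr^{D-2}\right)^{2/D}\left(\frac{n^2}{r^2}\right)^{1-2/D}
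=K^2n^{2-2/D}.
\end{equation}
Since $\rh\leq\lambda$, this covers all stored pairs of rank $j$. For
$j=0$ it also covers the tables of the {\sf Local} subtasks. Summing over
$j$ gives the size bound.

In general, take $\lt=\lambda$ and run Dijkstra's algorithm in $\Gamma$
from each member of $Z_j$ to radius $Kr$. This finds the stored pairs and
their midpoints in time
$\Ot((n/r)\min\{n,r^D\})\leq\Ot(n^{2-1/D})$ per level.

Suppose the map is doubling. Since $\rho\leq\rh\leq2\kappa\rho$, every
state is within distance $Kr$ of only $K^{O(1)}$ members of $Z_j$. The
same searches then take time $\Ot(n)$, and the size is $\Ot(n)$.

Suppose the map is planar with $D=2$, and use Lemma~\ref{planar}. A stored
pair of rank $j$ is either handled exactly, or lies in the trees of a
common portal with $\alpha\leq2Kr$. List all pairs of members of $Z_j$
that share such a portal. Each listed pair is at distance at most $8Kr$
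and is listed $\Ot(1)$ times. By (\ref{count}), the list has length
$\Ot(n)$, and each pair takes time $\Ot(1)$ to process. \qed

\section{Reusing the Hierarchy in Other Tasks}

A {\it task} adds a finite context variable $y$ and a set $X$ of $k$
{\it sites}. The ordinary actions ignore $y$ and leave it unchanged. At a
site, the agent may have additional {\it task actions} of positive cost.
These can change $y$ at random, move the agent to another site, or end the
episode. The context might record waiting passengers, a list of errands,
or keys that open shortcuts. Let $V^*(s,y)$ be the optimal expected cost
of an episode, and assume that it is finite everywhere.

Call a state {\it near} if it is within $\rh$-distance
$R_k=\kappa^2\eta^{-2}\ln k$ of a site. In near states the root may choose
any primitive or task action. Elsewhere it must call {\sf Navigate}$(x)$
for some site $x$.

\begin{theorem}\label{task}
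For every task, a root policy that is optimal given these children has
expected cost at most $(1+\epsilon)V^*(s,y)$ from every $(s,y)$. If the
map has dimension $D$, then after its first decision the root acts at only
$O(k(1+\epsilon^{-2}\log k)^D)$ locations.
\end{theorem}
\pf {\sf Navigate}$(x)$ ends at $x$ with probability 1. So all decisions
after the first are made within map distance $R_k+1$ of a site, which gives
the count.

It remains to exhibit one good root policy. In near states, take the
action that is optimal in the flat problem. In any other state $(s,y)$,
let $W(x)$ be the best flat $Q$ value of a task action at $(x,y)$. Apply
Lemma~\ref{context} to the flat optimal policy, stopped just before its
first task action. It gives a site $x$ with
\[(1-\eta)d(s,x)+W(x)\leq V^*(s,y)+\eta R_k/2.\]
Here $d(s,x)\geq(1-\eta)\rh(s,x)\geq R_k/2$ and $W(x)\geq V^*(x,y)$.
Therefore
\[(1-2\eta)d(s,x)\leq V^*(s,y)-V^*(x,y).\]
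Call {\sf Navigate}$(x)$. By (\ref{cost}), the expected cost of every root
decision is at most $e^{11\eta}/(1-2\eta)\leq1+\epsilon$ times the expected
decrease in $V^*$. Summing, and using $V^*\geq0$, bounds the total expected
cost. Since costs are positive, the episode ends with probability 1. \qed

The subtasks are learned before the task is known, and they never see $y$.
Nevertheless the comparison in Theorem~\ref{task} is with the flat optimum,
which is at least as good as any hierarchically optimal policy.

Dietterich also observed that discounting obstructs funnel abstractions,
because the duration of a subtask then matters. For goal tasks with mild
discounting, our undiscounted tables can be used unchanged.

\begin{corollary}
Suppose all costs are 1 and $\exp(-2\eta/\kappa^2)\leq\gamma<1$. Let $\tau$
be the time of arrival at $g$. Then {\sf Navigate}$(g)$ maximizes
$E[\gamma^\tau]$ to within an additive $\epsilon$ from every state.
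\end{corollary}
\pf Put $\theta=\ln(1/\gamma)$ and $z=\theta d(s,g)$. By (\ref{hoef}),
$\gamma^te_g(s_t)$ is a supermartingale under every policy, so the optimum
is at most $e^{-(1-\eta)z}$. By Jensen's inequality, {\sf Navigate} attains
at least $e^{-(1+\epsilon)z}$. The difference is at most
$(\epsilon+\eta)ze^{-(1-\eta)z}\leq\epsilon$. \qed

\section{Discussion: Dimension and the Remaining Tradeoffs}

In dimension 2, the dependence on $n$ in the number of steps and in the
size is optimal up to logarithms. To see this, take a deterministic cycle
and permute the two action names independently at each state. An agent
that serves all adjacent pairs nearly optimally must have visited
$\Omega(n)$ states and must store $\Omega(n)$ bits.

Above dimension 2, the model still fits in nearly linear space, so any
obstacle must be computational. The Strong SetDisjointness Conjecture
\cite{gklp} concerns a family of sets of total size $m$. It asserts that a
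data structure which decides in time $T$ whether two of the sets intersect
needs space $m^2/T^2$, up to polylogarithmic factors. The next reduction
adapts the usual one for distance oracles \cite{pr}.

\begin{theorem}
Assume this conjecture, and let $D\geq3$ be an integer. Consider any
representation that returns $d(s,g)$ to within a factor $5/4$ in
polylogarithmic time. On some deterministic 1-recoverable MDPs of dimension
$D$, it needs space $n^{2-2/D}$, up to polylogarithmic factors.
\end{theorem}
\pf We may assume the sets are nonempty. Form the incidence graph of sets
and elements, and join every set to one extra node by a path of two edges.
There are $O(m)$ edges. Two sets are at distance 2 if they intersect and
at distance 4 otherwise.

Replace each node of degree $t$ by a $(D-1)$-dimensional grid of side
$\lceil t^{1/(D-1)}\rceil$. Replace each edge by a corridor of length
$\ell=\lceil40Dm^{1/(D-1)}\rceil$, attaching at most one corridor to each
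grid point. Allow deterministic unit-cost moves along all edges in both
directions. Then $n=\Theta(m\ell)=\Theta(\ell^D)$, so
$m=\Theta(n^{1-1/D})$.

A ball of radius $r<\ell/2$ meets at most one grid and holds $O(r^D)$
states. A larger ball holds at most $n=O(r^D)$ states. So the map has
dimension $D$. Each grid has diameter at most $\ell/10$. Points in the
grids of two sets are therefore at distance at most $2.3\ell$ if the sets
intersect, and at least $4\ell$ if they do not. An estimate within a
factor $5/4$ distinguishes the two cases. \qed

Our results also locate the tradeoff that Dietterich described between
context-free subtasks and optimality. By Lemma~\ref{context}, once a parent
may name the exit, further context is valuable only if the subtask is
short or if a single transition can be expensive to reverse.
Theorem~\ref{task} deals with the first case by leaving the neighborhoods
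of the sites to the root.

The second case is outside our theorems. They do not cover cliffs or
one-way doors among the ordinary moves, or contexts that change away from
the sites, such as fuel or a fickle passenger. The bounds are measured in
the number of states, so they do not give exponential savings in factored
problems. The constants are large, and we have not tested the method
experimentally.

\section{Concluding Remarks}

In a recoverable world, a MAXQ hierarchy can be learned without a
programmer and can keep its subtasks context-free at an arbitrarily small
loss. The lowest level absorbs the noise, and the levels above it share
subgoals among all tasks. In two dimensions the hierarchy has nearly linear
size and is learned from nearly linear experience. For planar mazes the
computation is nearly linear as well. There, solving all $n$ goal problems
to any fixed relative accuracy costs only a polylogarithmic factor more
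than visiting each state once.

\end{document}
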